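# The exact domain of validity of the rank test for a bent line

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-based CUSUM test of Zhang and Li for a change point in a bent line has a Gaussian null limit, derived for smooth error densities. We determine how far the smoothness assumption can be weakened. For Wilcoxon scores and i.i.d. continuous errors independent of the covariates, the limit holds for all nondegenerate random designs with finite variance if and only if $P(|e_1-e_2|\le t)$ is regularly varying at zero with index one. This condition admits some singular laws and excludes the gamma laws with shape below $1/2$.

We then bound the type I error from below, for one covariate and critical values taken from the Gaussian limit. The test is never asymptotically conservative. One fixed error density makes it over-reject along a subsequence on every design with two support points inside the search interval. For suitable designs and errors, the limiting type I error is arbitrarily close to one, and for a class of three-level designs we find its worst case exactly. These bounds hold for every antisymmetric score function with a positive continuous derivative on $[0,1]$.

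## 1. Introduction

A bent line consists of two linear pieces joined at an unknown change point. It is used when a covariate acts differently beyond a threshold, as water discharge does on sediment transport, or body mass on running speed. Least squares inference for this model was developed by Hinkley (1969), Feder (1975) and Muggeo (2003), among others, and a quantile version by Li et al. (2011). The change point is identified only if the two slopes differ, so an analysis usually starts with a test of linearity.

Zhang and Li (2016) proposed a robust test for this purpose. They fit the linear model once by rank regression and form a weighted CUSUM process from the ranks of the residuals. Their Theorem 2.1 gives a Gaussian limit for this process under their Condition (A1), which asks for a positive error density with a bounded derivative. The null limit turns out not to involve the error distribution. Moreover, if the slopes were known, the ranks would have the same law for every continuous error distribution. One might therefore expect that (A1) can be dropped.

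The obstacle is alignment, that is, ranking after an estimated regression has been subtracted (Hodges and Lehmann, 1962; Sen and Puri, 1977). Its theory rests on asymptotic linearity of rank statistics, which is usually proved under finite Fisher information (Jurečková, 1969; Hettmansperger and McKean, 2011) or for a uniformly continuous density (Koul, 2002). For Wilcoxon scores, square integrability of the density has long been recognized as a natural weaker condition (see Olshen, 1967), and we do not claim that case as new. Later kink tests based on quantiles also assume regular densities (Wan, 2020; Zhong et al., 2022).

The closest work without such assumptions is that of Knight (1998) and Rogers (2001). Following Smirnov (1952), they obtained non-normal limits for least absolute deviations estimators from the behaviour of the error law near its median. We borrow their idea of retaining a nonlinear local limit. We are not aware of an earlier necessary and sufficient condition for the validity of an aligned rank test, or of a calculation of its worst-case size over error laws.

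In this article, we give such a condition for the bent line test, together with lower bounds on its type I error. A small error in the fitted slope reverses only pairs of nearly equal errors. When the probability of a near tie is not proportional to its width, the induced change in ranks is in general a nonlinear function of the covariate. Rank regression cancels the slope score, and the test reads the remaining curvature as a bend.

Section 2 states the results and describes a modified test with guaranteed level. Section 3 gives examples, and Section 4 discusses what remains open. The proofs are in the Appendix.

## 2. Methodology

### 2.1 The model and the test

Consider the model
$$
Y_i=\beta_0+\xi^\top W_i+\gamma (Z_i-\tau_0)_+ +e_i,\qquad i=1,\dots,n,
$$
and the hypothesis $H_0:\gamma=0$. The vectors $W_i=(X_i^\top,Z_i)^\top\in\mathbb R^p$ are i.i.d. with a finite nonsingular covariance matrix. The errors are i.i.d., independent of the covariates, with a continuous distribution function $F$. The change point is sought in a compact interval $\Gamma$. A *design* is a law of $W$ together with $\Gamma$.

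The score function $\phi$ is standardized, antisymmetric about $1/2$, and has a positive continuous derivative on $[0,1]$. Zhang and Li use the Wilcoxon score $\phi(u)=\sqrt{12}(u-1/2)$. These assumptions are listed precisely as (C1)–(C3) in the Appendix and are in force throughout.

Let $r_i(\xi)$ be the rank of $Y_i-\xi^\top W_i$, with ties broken in any way. Let $\widehat\xi$ minimize the dispersion of Jaeckel (1972),
$$
\mathcal D(\xi)=\sum_{i=1}^n\phi\Big(\frac{r_i(\xi)}{n+1}\Big)(Y_i-\xi^\top W_i).
$$
With $g_\tau(z)=(z-\tau)I(z\le\tau)$, the CUSUM process and the test statistic are
$$
R_n(\tau)=\frac1{\sqrt n}\sum_{i=1}^n\phi\Big(\frac{r_i(\widehat\xi)}{n+1}\Big)g_\tau(Z_i),\qquad T_n=\|R_n\|,
$$
where $\|\cdot\|$ is the supremum norm on $\Gamma$.

Write $\tilde g_\tau$ for the residual of $g_\tau(Z)$ after its $L^2$ projection on $(1,W)$. Let $B$ be the centered Gaussian process with covariance $K(\tau,\tau')=E(\tilde g_\tau\tilde g_{\tau'})$. This is the null limit in Theorem 2.1 of Zhang and Li when the model has an intercept. The density appears in their formula only through the product $c_\phi\sqrt{12}\,Ef(e)$, which equals one.

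For $0<\alpha<1$, define $c_\alpha$ by $P(\|B\|>c_\alpha)=\alpha$. We study the type I error
$$
\alpha_n(F)=P_F(T_n>c_\alpha)\quad\text{under }H_0 .
$$
None of the limits below changes if $c_\alpha$ is replaced by a consistent estimate computed from the covariates.

### 2.2 A necessary and sufficient condition

A prime on a random variable denotes an independent copy. For $t\ge0$, put
$$
Q(t)=P(|e-e'|\le t),\qquad H(t)=\tfrac12E\big[\phi'(F(e))\,I(|e-e'|\le t)\big],
$$
and extend $H$ to an odd function. For Wilcoxon scores, $H=\sqrt3\,Q$ on $[0,\infty)$.

**Theorem 2.1.** *For a continuous $F$, the following statements are equivalent.*

*(a) For every $t>0$,*
$$
H(ts)/H(s)\to t\qquad\text{as }s\downarrow0. \tag{1}
$$

*(b) For every design, $R_n\Rightarrow B$ in $C(\Gamma)$ under $H_0$.*

*(c) When $W=Z$ is standard exponential, $\alpha_n(F)\to\alpha$ for some $\alpha\in(0,1)$ and some $\Gamma\subset(0,\infty)$ of positive length.*

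*Suppose that they hold, and choose $s_n$ with $\sqrt nH(s_n)=1$. Then, for every design, $R_n\Rightarrow B-\delta K(\cdot,\tau_0)$ under the alternative $\gamma=\delta s_n$, $\tau_0\in\Gamma$.*

*Remark 1.* Suppose that $F$ has a square-integrable density $f$. Since moving averages of $f$ converge to $f$ in $L^2$, we have $H(t)/t\to\int\phi'(F)f^2=1/c_\phi$. Thus (1) holds with $s_n\sim c_\phi n^{-1/2}$. This includes (A1). The drift under $\gamma=n^{-1/2}\gamma_0$ is then $-\gamma_0c_\phi^{-1}K(\cdot,\tau_0)$, which differs from the expression printed in Zhang and Li (2016).

### 2.3 Lower bounds for the type I error

In this subsection $W=Z$ and $\sigma^2=\operatorname{Var}(Z)$. Call a design *rich* if the interior of $\Gamma$ contains two points of the support of $Z$. The uniform covariate in the simulations of Zhang and Li gives a rich design for every $\Gamma$ of positive length.

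**Theorem 2.2.** *Let $W=Z$.*

*(i) For every design and every sequence of continuous laws $F_n$, $\liminf_n\alpha_n(F_n)\ge\alpha$.*

*(ii) There is an absolutely continuous $F$ such that $\limsup_n\alpha_n(F)>\alpha$ for every rich design, every $\alpha$ and every $\phi$.*

*(iii) Let $f_0$ be the standard normal density and $0<\varepsilon<1$. For every rich design there is an $\omega>0$ such that the laws $F_n$ with densities*
$$
f_n(x)=f_0(x)\{1+\varepsilon\sin(\omega\sqrt n\,x)\}
$$
*satisfy $\liminf_n\alpha_n(F_n)>\alpha$.*

*Remark 2.* Each $f_n$ satisfies (A1). Hence the level is not attained uniformly even over smooth densities within a factor $1\pm\varepsilon$ of the normal density.

The next theorem identifies the limit when (1) holds with a different index. For $0\le\kappa\le1$, define
$$
h_\kappa(z)=E\big[\operatorname{sgn}(z-Z)\,|z-Z|^\kappa\big],\qquad \operatorname{sgn}(0)=0.
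$$

**Theorem 2.3.** *Let $W=Z$, and suppose that $H(ts)/H(s)\to t^\kappa$ as $s\downarrow0$ for every $t>0$. Then, under $H_0$,*
$$
R_n\Rightarrow B-\sigma N\,\frac{E[\tilde g_\cdot\, h_\kappa(Z)]}{E[Zh_\kappa(Z)]}, \tag{2}
$$
*where $N$ is standard normal and independent of $B$. For every $\alpha$ and every $\varepsilon>0$, there are a Pareto design with finite variance and a gamma law $F$ for which $\lim_n\alpha_n(F)>1-\varepsilon$.*

For three-level designs we can also bound the type I error from above. For $u\ge0$, let
$$
k_u(z)=P(Z<z-u)-P(Z>z+u),
$$
so that $k_0=h_0$. Put
$$
\rho_\kappa=\operatorname{corr}\{Z,h_\kappa(Z)\},\qquad \rho_*=\min_u\operatorname{corr}\{Z,k_u(Z)\}.
$$
The minimum is over those $u$ for which $k_u(Z)$ is not identically zero, and it involves at most three functions. The number $\rho_0$ is the correlation between the covariate and its population midrank.

**Theorem 2.4.** *Let $W=Z$ take exactly three values, and let $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$. Under the assumption of Theorem 2.3, $\alpha_n(F)\to2\Phi(-\rho_\kappa z_{\alpha/2})$. Moreover,*
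$$
2\Phi(-\rho_0z_{\alpha/2})\le\liminf_n\sup_{F\text{ satisfying (A1)}}\alpha_n(F)\le\limsup_n\sup_{F\text{ continuous}}\alpha_n(F)\le2\Phi(-\rho_*z_{\alpha/2}).
$$
*In particular, if $\rho_*=\rho_0$, both suprema converge to $2\Phi(-\rho_0z_{\alpha/2})$.*

*Remark 3.* Applying the theorem at other levels shows that, on a three-level design, a fixed critical value that is asymptotically valid for all continuous $F$ must be at least $c_\alpha/\rho_0$. This factor does not depend on $\phi$, so no other score in our class reduces it.

### 2.4 A test with guaranteed level

The level can be restored by examining more than one null fit. Algorithm 1 applies the device of Berger and Boos (1994).

> **Algorithm 1.** Fix $0<\eta<\alpha$.
>
> 1. Let $\widehat g_{\tau,i}$ be the least squares residuals of $g_\tau(Z_i)$ on $(1,W_i)$. For a trial value $\xi$, put $a_i(\xi)=\phi\{r_i(\xi)/(n+1)\}$ and
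> $$A_n(\xi)=\Big|n^{-1/2}\sum_i a_i(\xi)W_i\Big|,\qquad T_n(\xi)=\sup_{\tau\in\Gamma}\Big|n^{-1/2}\sum_ia_i(\xi)\widehat g_{\tau,i}\Big|.$$
> 2. Hold the covariates fixed and replace the ranks by a uniform random permutation. Let $\widehat a$ be the upper $\eta$ quantile of the first statistic and $\widehat c$ the upper $\alpha-\eta$ quantile of the second.
> 3. Reject $H_0$ if $T_n(\xi)>\widehat c$ for every $\xi$ with $A_n(\xi)\le\widehat a$.

**Theorem 2.5.** *For every design, every continuous $F$ and every $n$, Algorithm 1 has type I error at most $\alpha$. If (1) holds, its power at $\gamma=\delta s_n$ converges to $P\{\|B-\delta K(\cdot,\tau_0)\|>c_{\alpha-\eta}\}$.*

Under (1), the loss of local power therefore vanishes as $\eta\downarrow0$.

## 3. Examples

### 3.1 Gamma errors

For gamma errors with shape $\theta$, the density of $e-e'$ at $t>0$ is proportional to
$$
e^{-t}\int_0^\infty x^{\theta-1}(x+t)^{\theta-1}e^{-2x}\,dx .
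$$
As $t\downarrow0$, this is asymptotic to a positive multiple of $t^{2\theta-1}$ if $\theta<1/2$, and of $\log(1/t)$ if $\theta=1/2$. In both cases, pairs bounded away from the origin contribute only $O(t)$ to $Q(t)$, so $H\sim\phi'(0)Q/2$. For $\theta>1/2$ the density is square integrable.

Hence (1) holds exactly when $\theta\ge1/2$. It holds for $\chi^2_1$ errors, although $\int f^2=\infty$ for them. For $\theta<1/2$, Theorem 2.3 applies with $\kappa=2\theta$.

### 3.2 Errors without a density

Let $e$ have independent binary digits, the $j$th being one with probability $\{1+(j+1)^{-1/2}\}/2$. Its law is continuous, and it is singular by the theorem of Kakutani (1948).

Let $q_j$ be the probability that $e$ and $e'$ share their first $j$ digits. The rescaled remainder after $j$ digits is independent of those digits and converges in law to the uniform distribution. Uniformly in $0<x<1$, pairs in the same dyadic interval of length $2^{-j}$ therefore contribute $q_j\{2x-x^2+o(1)\}$ to $Q(2^{-j}x)$. By the Cauchy–Schwarz inequality, pairs in adjacent intervals contribute at most $2q_j\{x^2+o(1)\}$.

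Fix $t>0$ and a small $\varepsilon>0$, and write $s=2^{-j}x$ with $x\in[\varepsilon,2\varepsilon]$. Then $Q(ts)/Q(s)=t+O(\varepsilon)+o(1)$ as $s\downarrow0$. Thus (1) holds for Wilcoxon scores, and the test is asymptotically valid on every design.

### 3.3 Two three-level designs

Let $Z$ take the values $0,1,10$ with equal probabilities. The nonzero functions $k_u$ are proportional to $(-1,0,1)$ or $(-1,-1,2)$, whose correlations with $Z$ are $0.908$ and $0.996$. Hence $\rho_*=\rho_0$, and the worst-case type I error of the nominal 5% test converges to about $7.5\%$.

Now let $Z$ take the values $0,1,100$ with probabilities $0.495,0.495,0.01$. The three functions are
$$
(-0.505,\,0.485,\,0.99),\qquad(-0.01,\,-0.01,\,0.99),\qquad(-0.01,\,0,\,0.495).
$$
The first has correlation $\rho_0\approx0.247$ with $Z$, and the other two have correlations above $0.998$. The worst-case type I error converges to about $63\%$. To repair it, the critical value would have to be multiplied by about four.

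## 4. Discussion

In the null limit theorem of Zhang and Li, Condition (A1) can be replaced by (1). Among continuous error laws, it can be replaced by nothing weaker if the theorem is to cover all designs. The condition concerns near ties between errors and imposes no moment requirement. Indeed, the gamma laws that break the test have all moments.

Three questions remain. First, Theorem 2.2 does not quantify the excess, which may be small for evenly spread covariates, and we do not know the exact worst case for a general design. Second, our class of scores contains neither sign scores nor normal scores. Third, our results concern the law of $T_n$ and critical values consistent for $c_\alpha$. The wild bootstrap of Zhang and Li targets $c_\alpha$ through estimates of $f$ and $c_\phi$, and we have not analyzed those estimates for irregular errors.

## Appendix

*Regularity conditions.*

**(C1)** The $W_i$ are i.i.d., $E|W|^2<\infty$, and $\Sigma=\operatorname{Var}(W)$ is nonsingular. The errors are i.i.d. with a continuous distribution function and are independent of the $W_i$.

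**(C2)** The function $\phi$ is continuously differentiable on $[0,1]$, with $\phi'>0$, $\phi(1-u)=-\phi(u)$ and $\int_0^1\phi^2=1$.

**(C3)** The set $\Gamma$ is a compact interval in the convex hull of the support of $Z$, and $K(\tau,\tau)>0$ for some $\tau\in\Gamma$.

In the lemmas the error law $F_n$ may vary with $n$, and $Q_n,H_n$ are the associated functions. The positive constants $c,C$ do not depend on the error law. Each $H$ is continuous, odd and nondecreasing. It is positive on $(0,\infty)$, with $H(\infty)=\phi(1)$, and $cQ\le H\le CQ$ on $[0,\infty)$.

The first lemma contains an elementary form of an inequality whose sharp version is due to Alon and Yuster (1995).

**Lemma A.1.** *For $s,t>0$,*
$$
Q(ts)\le(2t+3)Q(s),\qquad H(ts)\le C(1+t)H(s),\qquad \sup_x\{F(x+s)-F(x)\}\le Q(s)^{1/2}.
$$

**Proof.** Partition the line into consecutive intervals of length $s$, with probabilities $p_j$. Then $\sum_jp_j^2\le Q(s)$. The origin of the partition is arbitrary, so this gives the third claim. The Cauchy–Schwarz inequality gives
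$$
Q(ts)\le\sum_{|i-j|\le\lceil t\rceil}p_ip_j\le(2\lceil t\rceil+1)\sum_jp_j^2 .
$$
This proves the first claim, and the second follows. ∎

Put $U=(W^\top,(Z-\tau_0)_+)^\top$. For $v\in\mathbb R^{p+1}$, let $r_i[v]$ be the rank of $e_i-v^\top U_i$, and define
$$
S_n(g,v)=\frac1{\sqrt n}\sum_ig(W_i)\,\phi\Big(\frac{r_i[v]}{n+1}\Big),\qquad 
M_n(g,v)=\sqrt n\,E\big[g(W)H_n\{v^\top(U-U')\}\big].
$$
Let $\mathcal G$ consist of the constant one, the coordinates of $W$, and the $g_\tau$ with $\tau\in\Gamma$. It has an envelope $G=C(1+|W|)\ge1$. Uniform expansions over $\mathcal G$ extend by linearity to the $\tilde g_\tau$.

*Ties.* Almost surely, no $v$ produces $p+2$ linearly independent ties. Otherwise the errors would satisfy one of finitely many nontrivial linear equations determined by the covariates. So at most $2(p+1)$ residuals are tied at any $v$. Changing the tie-breaking rule, or using midranks, alters $S_n$ by at most $Cn^{-3/2}\max_iG(W_i)=o_P(1)$, uniformly in $g$ and $v$.

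*The process at $v=0$.* The ranks $r_i[0]$ form a uniform permutation independent of the covariates. Almost surely, the sample second moments of the covariates converge and $\max_i|W_i|=o(\sqrt n)$. The central limit theorem for linear rank statistics (Hájek et al., 1999, Section 6.1) therefore gives the finite-dimensional convergence in
$$
\big(S_n(\tilde g_\cdot,0),\,S_n(W,0)\big)\Rightarrow(B,V),\qquad V\sim N(0,\Sigma)\text{ independent of }B. \tag{3}
$$
Tightness follows because the increment between $\tau$ and $\tau'$ has conditional second moment $O\{(\tau-\tau')^2\}$. Thus (3) holds both conditionally on the covariates and unconditionally.

**Lemma A.2.** *If $t_n>0$ and $\sqrt nH_n(t_n)=O(1)$, then*
$$
\sup_{g\in\mathcal G,\ |v|\le t_n}|S_n(g,v)-S_n(g,0)+M_n(g,v)|=o_P(1).
$$

**Proof.** We may use midranks. Then $r_i[v]-r_i[0]=\sum_{j\ne i}\delta_{ij}(v)$, where
$$
\delta_{ij}(v)=\tfrac12\big[\operatorname{sgn}\{e_i-e_j-v^\top(U_i-U_j)\}-\operatorname{sgn}(e_i-e_j)\big].
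$$
We have $|\delta_{ij}(v)|\le I_{ij}:=I(|e_i-e_j|\le t_n|U_i-U_j|)$. By Lemma A.1,
$$
E(I_{12}\mid W_1,W_2)\le\min\{1,\ O(n^{-1/2})(1+|U_1-U_2|)\}.
$$
With dominated convergence, this gives
$$
\sqrt n\,E\{G(W_1)I_{12}\}=O(1),\qquad E\{G(W_1)^2I_{12}\}\to0. \tag{4}
$$

First, we linearize the scores. There is a sequence $\varepsilon_n\to0$ such that $\max_{i,j}|U_i-U_j|\le\varepsilon_n\sqrt n$ with probability tending to one. Lemma A.1 shows that $Q_n(t_n\varepsilon_n\sqrt n)\to0$. Its third claim and the Glivenko–Cantelli theorem, which is uniform over error laws, then give
$$
\max_i\sup_{|v|\le t_n}\big|r_i[v]/(n+1)-F_n(e_i)\big|=o_P(1).
$$
The mean value theorem, the uniform continuity of $\phi'$ and the first part of (4) yield
$$
S_n(g,v)-S_n(g,0)=\frac1{\sqrt n\,(n+1)}\sum_{i\ne j}g(W_i)\phi'(F_n(e_i))\delta_{ij}(v)+o_P(1), \tag{5}
$$
uniformly in $g$ and $v$.

Second, we replace the sum by its mean. We use the following consequence of Theorem 2.14.1 of van der Vaart and Wellner (1996). Suppose that a measurable class with envelope $\bar k$ has uniform $L^2$ covering numbers, relative to $\bar k$, at most $A\varepsilon^{-a}$. Then the expected supremum of its empirical process is at most $C(A,a)(E\bar k^2)^{1/2}$.

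The class $\mathcal G$ has such covering numbers because $|g_\tau-g_{\tau'}|\le|\tau-\tau'|$. So does the class $\{\delta_{12}(v)\}$, because half-spaces form a VC class. Taking products and multiplying by the fixed function $\phi'(F_n(e_1))I_{12}$ preserves this property, with constants free of $n$. The kernels in (5) thus form such a class with envelope $CG(W_1)I_{12}$.

A U-statistic of order two is an average of means of $\lfloor n/2\rfloor$ independent terms (Hoeffding, 1963). By Jensen's inequality, the expected supremum of the centered leading term of (5) is therefore at most $C[E\{G(W_1)^2I_{12}\}]^{1/2}$. This tends to zero by (4).

Third, we compute the mean. Given covariates with $v^\top(U_1-U_2)=t>0$, the expectation of $\phi'(F_n(e_1))\delta_{12}(v)$ is
$$
-E\big[\phi'(F_n(e))\,I(0<e-e'<t)\big].
$$
On the other hand,
$$
H_n(t)=\tfrac12E\big[\{\phi'(F_n(e))+\phi'(F_n(e'))\}\,I(0<e-e'<t)\big].
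$$
By Lemma A.1, the first quantity differs from $-H_n(t)$ by at most $\varpi\{Q_n(|t|)^{1/2}\}Q_n(|t|)$, where $\varpi$ is the modulus of continuity of $\phi'$. The same bound holds for $t<0$.

Replace $|t|$ in this bound by $t_n|U_1-U_2|$ and multiply by $\sqrt n\,G(W_1)$. The result tends to zero pointwise and is dominated by a multiple of $G(W_1)(1+|U_1-U_2|)$. Hence the leading term of (5) has mean $-M_n(g,v)+o(1)$, uniformly. ∎

**Lemma A.3.** *Let $\gamma=\gamma_n$ satisfy $\sqrt nH_n(|\gamma_n|)=O(1)$, and write $v(b)=(b^\top,-\gamma_n)^\top$. For each fixed $\Lambda>0$,*
$$
\sqrt nH_n(|v(b)|)=O_P(1)\quad\text{uniformly over }\{b:|S_n(W,v(b))|\le\Lambda\}. \tag{6}
$$
*The point $\widehat v=v(\widehat\xi-\xi)$ satisfies $S_n(W,\widehat v)=o_P(1)$, and*
$$
M_n(W,\widehat v)=S_n(W,0)+o_P(1),\qquad R_n=S_n(\tilde g_\cdot,0)-M_n(\tilde g_\cdot,\widehat v)+o_P(1)\ \text{ in }C(\Gamma). \tag{7}
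$$

**Proof.** For real $a,y$ and $t>0$,
$$
aH_n(ta-y)\ge|a|H_n(t|a|/2)-2|a|H_n(|y|),
$$
as is seen by treating $t|a|\ge2|y|$ and $t|a|<2|y|$ separately. Since $\Sigma$ is nonsingular, $P\{|u^\top(W-W')|\ge c\}\ge c$ for all unit vectors $u$.

Symmetrize $M_n$ in $(W,W')$, and apply the displayed inequality with $a=u^\top(W-W')$ and $y=\gamma_n\{(Z-\tau_0)_+-(Z'-\tau_0)_+\}$. With Lemma A.1, this gives
$$
u^\top M_n(W,v(tu))\ge c\sqrt nH_n(t)-C\sqrt nH_n(|\gamma_n|). \tag{8}
$$

Take a large constant $L$, and choose $t_n$ with $\sqrt nH_n(t_n)=L$. Then $t_n\ge|\gamma_n|$. By (3), (8) and Lemma A.2 with radius $2t_n$, the event
$$
\sup_{|u|=1}u^\top S_n(W,v(t_nu))<-\Lambda
$$
has probability arbitrarily close to one when $L$, and then $n$, is large.

The vector $-\sqrt nS_n(W,v(b))$ is a subgradient of the convex function $\mathcal D$ at $\xi+b$. Hence $u^\top S_n(W,v(tu))$ is nonincreasing in $t$. On the event above, the set in (6) therefore lies in $\{|b|\le t_n\}$, which proves (6).

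The subdifferential of $\mathcal D$ is the convex hull of these subgradients over all ways of breaking ties. It contains zero at $\widehat\xi$, so the bound for ties gives $S_n(W,\widehat v)=o_P(1)$. Since the scores sum to zero, $R_n=S_n(\tilde g_\cdot,\widehat v)+o_P(1)$. Lemma A.2 applies at $\widehat v$ and gives (7). ∎

For the next two lemmas, let $W=Z$, $\gamma=0$ and $D=Z-Z'$. Write $M_n(g,b)$ for $M_n(g,v(b))$, and put
$$
h_{n,b}(z)=\sqrt n\,EH_n\{b(z-Z)\},\qquad m_n(b)=M_n(Z,b).
$$
Then
$$
M_n(g,b)=E\{g(Z)h_{n,b}(Z)\}=\tfrac12\sqrt n\,E\big[\{g(Z)-g(Z')\}H_n(bD)\big]. \tag{9}
$$

**Lemma A.4.** *The relation $d_n(m_n(b))=M_n(\tilde g_\cdot,b)$ defines a map $d_n$ from the range of $m_n$ to $C(\Gamma)$. Every subsequence has a further subsequence along which $d_n$ converges locally uniformly to a map $d$ on $\mathbb R$. Along it,*
$$
R_n\Rightarrow B-d(\sigma N),\qquad \alpha_n(F_n)\to P\{\|B-d(\sigma N)\|>c_\alpha\}\ge\alpha,
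$$
*with equality only if $d\equiv0$. In particular, if $F$ is fixed and $\alpha_n(F)\to\alpha$, then*
$$
\big\|E\{\tilde g_\cdot(Z)H(bD)\}\big\|=o\{H(b)\}\qquad\text{as }b\downarrow0. \tag{10}
$$

**Proof.** The function $m_n$ is continuous, odd and nondecreasing. By (8) and Lemma A.1,
$$
c\sqrt nH_n(|b|)\le|m_n(b)|\le C\sqrt nH_n(|b|),\qquad \{Eh_{n,b}(Z)^2\}^{1/2}\le C|m_n(b)|. \tag{11}
$$
So its range eventually contains any given compact set.

The least squares slope of $g_\tau$ lies in $[0,1]$, and therefore $\tilde g_\tau$ is 1-Lipschitz in $z$. For $b>b'$ we have $D\{H_n(bD)-H_n(b'D)\}\ge0$. It follows from (9) that
$$
\|M_n(\tilde g_\cdot,b)-M_n(\tilde g_\cdot,b')\|\le m_n(b)-m_n(b').
$$
Hence $d_n$ is well defined and 1-Lipschitz.

By (11), $d_n(x)$ lies in the set $\{E(\tilde g_\cdot h):Eh^2\le Cx^2\}$. This is a closed ball in the Cameron–Martin space of $B$, and it is compact in $C(\Gamma)$. The Arzelà–Ascoli theorem gives the subsequence and shows that $d$ takes values in the Cameron–Martin space. Equations (3) and (7) give the weak limit.

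We now use three standard facts on Gaussian measures (Anderson, 1955; Bogachev, 1998). Let $y\ne0$ belong to the Cameron–Martin space, and put $\pi(t)=P(\|B-ty\|\le c_\alpha)$.

- The variable $\|B\|$ has no atoms. The same holds for $\|B-y\|$, since the two laws are equivalent.
- By Anderson's inequality, $\pi$ is nonincreasing on $[0,\infty)$.
- By the Cameron–Martin formula, $\pi(t)=E[I(\|B\|\le c_\alpha)\exp(-t\zeta-t^2E\zeta^2/2)]$ for a centered Gaussian variable $\zeta$. Thus $\pi$ is real analytic.

The first fact gives the convergence of $\alpha_n(F_n)$. Since $\pi(0)=1-\alpha$ and $\pi(\infty)=0$, the other two show that $\pi$ is strictly decreasing. Conditioning on $N$ proves the inequality. It is strict unless the continuous map $d$ vanishes identically.

Finally, if $F$ is fixed and $\alpha_n(F)\to\alpha$, then $d_n\to0$ locally uniformly. For small $b>0$ take $n=\lceil H(b)^{-2}\rceil$. Then $m_n(b)$ stays bounded by (11), and $d_n(m_n(b))\to0$ is (10). ∎

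**Lemma A.5.** *(i) If $Eh(Z)^2<\infty$ and $E\{\tilde g_\tau h(Z)\}=0$ for all $\tau\in\Gamma$, then $h$ agrees with its least squares line $P_Z$-almost everywhere on the interior of $\Gamma$.*

*(ii) For a rich design, there are $u>0$ and $\tau\in\Gamma$ with $P(|D|=u)=0$ and $E\{\tilde g_\tau k_u(Z)\}\ne0$.*

**Proof.** For (i), let $\tilde h$ be the least squares residual of $h$. Then $E(\tilde g_\tau h)=-E\{(\tau-Z)_+\tilde h(Z)\}$. The second distributional derivative of this function of $\tau$ is $-\tilde h\,dP_Z$, which must therefore vanish on the interior of $\Gamma$.

For (ii), choose disjoint compact intervals $I_1,I_2$ of positive probability in the interior of $\Gamma$. The least squares slope of $k_u$ is $E\{|D|I(|D|>u)\}/(2\sigma^2)$. If $E(\tilde g_\tau k_u)=0$ throughout $\Gamma$, part (i) gives
$$
uP(|D|>u)\le C\sup_{z\in I_1\cup I_2}|k_u(z)|, \tag{12}
$$
with $C$ free of $u$.

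If $Z$ is bounded, take $u$ slightly smaller than the diameter of its support. The right side of (12) is then zero and the left side is positive.

If $Z$ is unbounded, use
$$
P(Z>z+u)P(Z\le z)\le P(D>u)
$$
and the corresponding bound for the lower tail. They give $|k_u|\le CP(|D|>u)$ on $I_1\cup I_2$, so (12) fails for all large $u$.

In both cases (12) fails on an interval of values of $u$, and we choose one that is not an atom of $|D|$. ∎

**Proof of Theorem 2.1.** Assume (a) and let $\gamma=\delta s_n$. By monotonicity, $\sqrt nH(s_nt)\to t$ locally uniformly in $t$. By Lemma A.1, $|\sqrt nH(s_nt)|\le C(1+|t|)$. Dominated convergence gives
$$
M_n(g,s_nv)\to\operatorname{Cov}\{g(W),v^\top U\}, \tag{13}
$$
uniformly over $g\in\mathcal G$ and bounded $v$. Lemma A.3 and (1) give $\widehat v=O_P(s_n)$.

The function $\tilde g_\tau$ is uncorrelated with $W$, and $(Z-\tau_0)_+=Z-\tau_0-g_{\tau_0}(Z)$. Hence $M_n(\tilde g_\tau,\widehat v)=\delta K(\tau,\tau_0)+o_P(1)$ uniformly in $\tau$. Equations (3) and (7) prove the last assertion of the theorem, and $\delta=0$ gives (b).

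Statement (b) implies (c) because $\|B\|$ has no atoms.

Assume (c), and take any sequence $b_j\downarrow0$. By Lemma A.1 and Helly's theorem, along a subsequence $H(b_jt)/H(b_j)\to J(t)$ for all $t$. The limit is odd and nondecreasing, has at most linear growth, and satisfies $J(1)=1$. It suffices to show that $J(t)=t$.

Fix $s>0$. Applying (10) at $b=sb_j$ gives $E\{\tilde g_\tau(Z)J(sD)\}=0$ on $\Gamma$. By Lemma A.5(i), the continuous function
$$
\chi_s(z)=EJ\{s(z-Z)\}=e^{-z}\int_{-\infty}^zJ(sy)e^y\,dy
$$
is affine on the interior of $\Gamma$. Now $\chi_s(z)+\chi_s'(z)=J(sz)$ almost everywhere. As $J$ is monotone, it is affine on the interior of $s\Gamma$.

These open intervals overlap and cover $(0,\infty)$. Hence $J(t)=a_0+a_1t$ for all $t>0$, and so
$$
\chi_1(z)=a_0(1-2e^{-z})+a_1(z-1),\qquad z>0 .
$$
This is affine on an interval only if $a_0=0$. Then $a_1=J(1)=1$, which proves (a). ∎

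**Proof of Theorem 2.2.** Part (i) is contained in Lemma A.4.

For (ii), take $u_j\in[0,j]$ such that every $u\ge0$ is a limit point of the sequence. Take weights $w_j\propto2^{-3^j}$ with sum one, so that $\sum_{i>j}w_i=o(w_j^2)$. Let $f^{(j)}$ be the density of
$$
2j+b_j(u_j\zeta_1+\zeta_2/j),
$$
where $\zeta_1$ is Bernoulli$(1/2)$ and $\zeta_2$ is independent and uniform on $(0,1)$. Choose $b_j\in(0,1/(j+1)]$ recursively so that
$$
b_j\max_{i<j}\sup f^{(i)}\le w_j^2/j .
$$
Let $F$ have density $\sum_jw_jf^{(j)}$.

The $j$th component is supported in $[2j,2j+1]$. For fixed $t>0$ and large $j$, two errors within $b_jt$ of each other therefore come from the same component. The components before and after the $j$th contribute $o(w_j^2)$ to $H(b_jt)$. On the $j$th component, $F=1-o(1)$.

Thus $H(b_j)=O(w_j^2)$. Along a subsequence with $u_j\to u$,
$$
H(b_jt)/w_j^2\to\tfrac14\phi'(1)\{1+I(t>u)\},\qquad t>0,\ t\ne u .
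$$

Suppose that $\alpha_n(F)\to\alpha$ for some rich design. By (10) and dominated convergence, $E\{\tilde g_\tau(k_0+k_u)\}=0$ on $\Gamma$, both for $u=0$ and for every $u>0$ that is not an atom of $|D|$. The case $u=0$ gives $E(\tilde g_\tau k_0)=0$, and the other cases then contradict Lemma A.5(ii). So $\alpha_n(F)$ does not converge to $\alpha$, and (i) gives the claim.

For (iii), take $\tau$ from Lemma A.5(ii). The finite signed measure $A\mapsto E\{\tilde g_\tau(Z)I(D\in A)\}$ has a nonzero integral against an odd function, so it is not symmetric. By uniqueness of Fourier transforms, there is an $\omega>0$ with $E\{\tilde g_\tau(Z)\sin(\omega D)\}\ne0$.

For this $\omega$, we have $F_n\to\Phi$ uniformly. Put $c_0=\int\phi'(\Phi)f_0^2$. The Riemann–Lebesgue lemma gives
$$
\begin{aligned}
\sqrt nH_n(t/\sqrt n)&=\frac12\int_{-t}^t\!\int\phi'(F_n(x))f_n(x)f_n(x+y/\sqrt n)\,dx\,dy\\
&\to\frac{c_0}2\int_{-t}^t\Big(1+\frac{\varepsilon^2}2\cos\omega y\Big)dy=c_0\Big(t+\frac{\varepsilon^2}{2\omega}\sin\omega t\Big).
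\end{aligned}
$$
By Lemma A.1 and dominated convergence, $m_n(n^{-1/2})$ converges, and
$$
M_n(\tilde g_\tau,n^{-1/2})\to\frac{c_0\varepsilon^2}{2\omega}E\{\tilde g_\tau(Z)\sin(\omega D)\}\ne0 .
$$
Every subsequential limit $d$ in Lemma A.4 is therefore nonzero. Applying that lemma along a subsequence that attains $\liminf_n\alpha_n(F_n)$ completes the proof. ∎

**Proof of Theorem 2.3.** Fix $x\ne0$ and let $m_n(b_n)=x$. By (11), $b_n\to0$. Lemma A.1 and dominated convergence give
$$
\frac{d_n(x)}x=\frac{E\{\tilde g_\cdot(Z)H(|b_n|D)\}}{E\{ZH(|b_n|D)\}}\to\frac{E\{\tilde g_\cdot\,h_\kappa(Z)\}}{E\{Zh_\kappa(Z)\}} .
$$
Lemma A.4 now gives (2).

For the second assertion, let $P(Z>z)=z^{-\nu}$ for $z\ge1$, take $\Gamma=[2,3]$, and let $\nu\downarrow2$. Then $\sigma\to\infty$. The critical value $c_\alpha$ stays bounded, because $K(\tau,\tau)\le4$ and $E\{B(\tau)-B(\tau')\}^2\le(\tau-\tau')^2$. Also,
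$$
\frac{E\{\tilde g_3h_0(Z)\}}{E\{Zh_0(Z)\}}=\frac{E|g_3(Z)-g_3(Z')|}{E|D|}-\frac{\operatorname{Cov}\{g_3(Z),Z\}}{\sigma^2}.
$$
The first term has a positive limit, and the second is at most $2/\sigma$ in absolute value.

So, for $\kappa=0$ and $\tau=3$, the coefficient of $N$ in (2) diverges. The probability that the norm of the limit (2) exceeds $c_\alpha$ then tends to one. Fix $\nu>2$ for which it exceeds $1-\varepsilon$. Since $h_\kappa\to h_0$ in $L^2$ as $\kappa\downarrow0$, the same holds for some $\kappa\in(0,1)$. By Section 3.1, the gamma law with shape $\kappa/2$ has this index. ∎

**Proof of Theorem 2.4.** The centered functions of $Z$ form a plane with an orthonormal basis $\{(Z-EZ)/\sigma,\ \psi\}$. Hence $\tilde g_\tau=\lambda(\tau)\psi$ for a continuous function $\lambda$. It follows that $B=\lambda N'$, with $N'$ standard normal, and that $c_\alpha=\|\lambda\|z_{\alpha/2}$.

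If $h$ is centered and has correlation $\rho>0$ with $Z$, then
$$
\sigma|E(\psi h)|/E(Zh)=(\rho^{-2}-1)^{1/2}. \tag{14}
$$
The limit (2) is therefore $\lambda$ times a centered normal variable with variance $\rho_\kappa^{-2}$. This proves the first assertion.

For the lower bound, note that a gamma law convolved with a normal law satisfies (A1). It converges to the gamma law in total variation as the normal variance tends to zero. For each $n$, the supremum over (A1) is thus at least the type I error under any gamma law. Let $n\to\infty$, and then let the shape tend to zero, so that $\rho_\kappa\to\rho_0$.

For the upper bound, let $F_n$ be arbitrary continuous laws. For $b>0$,
$$
h_{n,b}=\sqrt n\int_0^\infty k_u\,d_uH_n(bu)
$$
is a nonnegative combination of the functions $k_u$. By the triangle inequality in $L^2$, its correlation with $Z$ is at least $\rho_*$.

By (14) and oddness in $b$, every limit in Lemma A.4 has the form $d(\sigma x)=\lambda\,\vartheta(x)$, with $|\vartheta(x)|\le|x|(\rho_*^{-2}-1)^{1/2}$. The probability $P(|N'-y|>z_{\alpha/2})$ increases with $|y|$. Hence every subsequential limit of $\alpha_n(F_n)$ is at most
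$$
P\big\{|N'-(\rho_*^{-2}-1)^{1/2}N|>z_{\alpha/2}\big\}=2\Phi(-\rho_*z_{\alpha/2}).\qquad∎
$$

**Proof of Theorem 2.5.** Under $H_0$, rejection implies that $A_n(\xi)>\widehat a$ or $T_n(\xi)>\widehat c$ at the true $\xi$. There the ranks form a uniform permutation independent of the covariates. The two events therefore have probabilities at most $\eta$ and $\alpha-\eta$.

Now assume (1) and let $\gamma=\delta s_n$. The sample projection coefficients of $g_\tau$ converge uniformly in $\tau$ to their population values. The conditional form of (3) then shows that $\widehat a$ converges to a positive constant and that $\widehat c\to c_{\alpha-\eta}$.

By Lemma A.3 and (1), the set $\{A_n\le\widehat a\}$ contains $\widehat\xi$ with probability tending to one, and it lies within $O_P(s_n)$ of the true parameter. By Lemma A.2 and (13), uniformly on this set,
$$
T_n(\cdot)=\|S_n(\tilde g_\cdot,0)-\delta K(\cdot,\tau_0)\|+o_P(1).
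$$
The result follows from (3), since the limiting norm has no atoms. ∎
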